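# High Breakdown Multivariate Estimators That Remain $\sqrt n$ Consistent When Outliers Avoid a Central Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some fast high breakdown estimators of multivariate location and dispersion are known to be $\sqrt n$ consistent without outliers and bounded with them. This paper gives estimators of location and shape that keep the $\sqrt n$ rate when a fixed fraction of adversarial outliers is added, provided that the outliers avoid a central ellipsoid of the clean elliptically contoured distribution. For unimodal distributions in fixed dimension $p\ge2$, the critical radius of this ellipsoid is exactly the maximum bias of the univariate median. No moments are needed.

For large $p$ and $n$ at least of order $p^2\log p$, a constrained concentration step gives error $O(p/\sqrt n)$ in polynomial time for any fixed outlier fraction below one half. The outliers need only clear, by a factor $1+O(1/p)$, an ellipsoid covering a fixed fraction of the clean data. This result assumes bounds on the condition number and on the spread of the radii. For normal data the condition number is unrestricted if $n$ exceeds a fixed power of $p$.

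KEY WORDS: concentration, elliptically contoured distribution, maximum bias, outliers, semidefinite programming.

## 1. INTRODUCTION

A $p\times1$ random vector is *elliptically contoured* (EC) with location $\mu$ and positive definite dispersion $\Sigma$ if
$$x=\mu+R\,\Sigma^{1/2}u, \tag{1}$$
where $u$ is uniform on the unit sphere and the radius $R\ge0$ is independent of $u$. Write $EC_p(\mu,\Sigma,g)$ if the density is proportional to $g[(x-\mu)^T\Sigma^{-1}(x-\mu)]$. The distribution is *unimodal* if $g$ is nonincreasing, and strictly decreasing where it is positive. Examples include the multivariate normal (MVN) and Cauchy distributions. Let $F_R$ and $F_1$ be the distribution functions of $R$ and of the first coordinate of $Ru$. Throughout, $n>p\ge2$.

Given cases $x_1,\dots,x_n$ and a pair $(T,C)$, put $z_i=C^{-1/2}(x_i-T)$. The $i$th *Mahalanobis distance* is $D_i=D_i(T,C)=\|z_i\|$. Write $R_i=D_i(\mu,\Sigma)$ for every case, clean or not. Since (1) determines only the *shape* of $\Sigma$, that is, $\Sigma$ up to a positive factor, the error is measured by
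$$e(T,C)=\|\tilde T\|+\Big\|\frac{p\,\tilde C}{\operatorname{tr}\tilde C}-I\Big\|_F,\qquad \tilde T=\Sigma^{-1/2}(T-\mu),\quad \tilde C=\Sigma^{-1/2}C\Sigma^{-1/2}. \tag{2}$$
Here $\|\cdot\|_F$ is the Frobenius norm. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_p$.

The *breakdown value* is the least fraction of replaced cases that can make $\|T\|$, $\lambda_1(C)$ or $1/\lambda_p(C)$ unbounded. An estimator is *high breakdown* (HB) if this value tends to $1/2$. A *concentration step* replaces $(T,C)$ by the mean and covariance matrix of the cases with small $D_i$ (Devlin, Gnanadesikan and Kettenring 1981; Rousseeuw and Van Driessen 1999). Repeated steps lead from a *start* to an *attractor*.

Olive and Hawkins (2008, Theorem 4) combine two attractors to get the easily computed MBA and FCH estimators. These are HB, and are $\sqrt n$ consistent for EC data with a covariance matrix. The proof uses Butler, Davies and Jhun (1993), who assume unimodality. The two conclusions concern different data: once outliers are present, only boundedness is claimed.

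Later work reduced the bound. Polynomial time estimators whose error does not grow with $p$ are given by Diakonikolas et al. (2016) for MVN data and by Novikov (2025) for EC data. Their bounds have a term of order at least the outlier fraction $\varepsilon$, however large $n$ is. Such a term is unavoidable for unrestricted contamination (Chen, Gao and Ren 2018). Outliers in the usual sense, however, lie outside a central region (Davies and Gather 1993), and then the bias might be removed entirely.

The closest results on removing it appear to be the following. Cuesta-Albertos, Matrán and Mayo-Iscar (2008) study an outliers-only gross error model, using likelihoods for a specified $g$ on an ellipsoid supplied by an initial robust estimator. Cator and Lopuhaä (2012, Theorem 2.1) show that the minimum covariance determinant (MCD) functional ignores boundedly supported contamination that is moved far enough away. Berenguer-Rico, Johansen and Nielsen (2023) study regression with outlying errors beyond the range of the clean errors. To my knowledge, neither the critical distance nor a polynomial time guarantee with vanishing error and dimension-free constants was known.

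Section 2 treats unimodal data with $p$ fixed. If all outliers have $R_i\ge r$, then a suitably tuned HB estimator is $\sqrt n$ consistent when $(1-\varepsilon)F_1(r)>1/2$, and no estimator is consistent when $(1-\varepsilon)F_1(r)<1/2$. Section 3 gives polynomial time bounds for large $p$, for well conditioned EC data with bounded radial spread and for all nonsingular MVN distributions.

## 2. HB ESTIMATORS THAT ARE CONSISTENT UNDER CONTAMINATION

**Assumption (A1):** The dimension $p$ is fixed and $0\le\varepsilon<1/2$. At least $(1-\varepsilon)n$ cases are clean, and these are iid from a unimodal $EC_p(\mu,\Sigma,g)$ distribution. The other cases satisfy $R_i\ge r$. They are otherwise arbitrary and may depend on the clean cases.

Let $M$ be the coordinatewise median, let $c_n=\lfloor n/2\rfloor+1$, and let $s$ be the $c_n$th smallest $\|x_i-M\|$. These describe the median ball used by Olive and Hawkins. If $s=0$, return $(M,0)$. Otherwise every pair can be written as $T=M+s\xi$, $C=s^2\exp(B)$ with $B$ symmetric. Call $\|\xi\|+\|B\|_F$ its *size*.

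The *symmetry screened concentration* (SSC) estimator uses a coverage $\beta\in(0,1)$ and an integer $N=N_n\to\infty$ with $2\le N\le n$.

*Stage 1.* Independently of the data, draw $N$ starts whose $\xi$ and upper triangle of $B$ have iid $N(0,1)$ entries. Also draw $v_1,\dots,v_N$ uniformly from the unit ball. For a given start, let
$$m(v)=\frac1n\sum_{i:\,\|z_i\|\le1}\exp(v^Tz_i).$$
With $e_1=(1,0,\dots,0)^T$, the start passes if, for every $l$,

- (S1) $v_l^Tz_i\le\|v_l\|$ for at least half of the cases, and
- (S2) $|m(v_l)-m(\|v_l\|e_1)|\le1/\log N$.

Select the passing start of least size.

*Stage 2.* Rescale $C$ so that the $\lceil\beta n\rceil$th smallest distance is 1. Take $\lceil\log^2n\rceil$ concentration steps with weights $W(D_i^2)$, where $W(y)=\max(1-y,0)^2$. Rescale each weighted covariance matrix so that $\det C$ does not change.

*Stage 3.* Keep the attractor if it is defined, has size at most $n$, and satisfies
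$$\#\{i:\|x_i-M\|\le\delta\sqrt{\lambda_1(C)}\,D_i\}\le(1/2+\sqrt{p\delta})\,n\quad\text{for all }\delta>0. \tag{3}$$
Otherwise use $(M,s^2I)$. Finally multiply $C$ by $D^2_{(c_n)}/\chi^2_{p,0.5}$, where $D_{(c_n)}$ is the $c_n$th smallest distance.

Condition (3) is checked by sorting, so the total cost is $O((N^2+\log^2n)np^2)$. The first lemma is also used in Section 3.

**Lemma 1.** Consider at most $n$ vectors $x_i=R_iu_i$, with fixed $R_i\le A$ and with the $u_i$ iid uniform on the sphere. With probability at least $1-4e^{-t}$,
$$\Big\|\sum w_ix_i\Big\|\le A\sqrt{2nt},\qquad \Big\|\sum w_i\big(x_ix_i^T-R_i^2I/p\big)\Big\|_F\le A^2\sqrt{2nt}$$
simultaneously for all weights $w_i\in[0,1]$ that are nonincreasing functions of $R_i$.

*Proof.* Order the cases by radius. By summation by parts, each norm is at most the largest norm of an unweighted partial sum. Pinelis (1994, Theorem 3.5) shows that a Hilbert space martingale $S_k$ with $n$ increments of norm at most $a$ satisfies $P(\max_k\|S_k\|\ge y)\le2\exp(-y^2/(2na^2))$. Apply this with $a=A$ and $a=A^2$. $\square$

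**Theorem 2.**

(a) At any data set with distinct cases, the breakdown value of SSC is at least $\lfloor n/2\rfloor/n$.

(b) Assume (A1) with $r=0$, so that the outliers are unrestricted. With probability tending to one, $\|T\|$, $\lambda_1(C)$ and $1/\lambda_p(C)$ are bounded by a constant free of $n$ and of the outliers.

(c) Assume (A1) and
$$(1-\varepsilon)F_1(r)>1/2,\qquad \beta<(1-\varepsilon)F_R(r). \tag{4}$$
Then $e(T,C)=O_P(n^{-1/2})$. If there are no outliers, then $(T,C)$ is a $\sqrt n$ consistent estimator of $(\mu,c\Sigma)$ for some $c>0$, with $c=1$ for MVN data.

*Proof.* (a) Replace at most $\lfloor n/2\rfloor-1$ cases. Then $M$ stays bounded. At least $c_n$ cases are clean and any $c_n$ cases include two clean ones, so $s$ is bounded away from $0$ and $\infty$. The size restriction then bounds $\|T\|$, $\lambda_1$ and $1/\lambda_p$. The argument for $s$ also applies to the final scale factor.

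(b) We use the Glivenko–Cantelli theorem for halfspaces, slabs and quadric regions, and all statements hold with probability tending to one. A fixed large ball holds more than half of the cases, and no sufficiently small ball does. Hence $M$, $s$ and $1/s$ are bounded.

Put $\eta=(1/2-\varepsilon)/3$ and fix $\delta$ with $\sqrt{p\delta}<\eta$. Fix $a$ so that at most $\eta n$ clean cases have $\|x_i-M\|>a$. If (3) holds, then at least $\eta n$ clean cases satisfy both $\|x_i-M\|\le a$ and $\sqrt{\lambda_1}D_i\le a/\delta$. Since $\|x_i-T\|\le\sqrt{\lambda_1}D_i$, the vector $T$ is bounded. These cases also lie in a slab of half width $(a/\delta)\sqrt{\lambda_p/\lambda_1}$. Thin slabs have uniformly small probability, so $\lambda_1/\lambda_p$ is bounded. The argument for $s$ now bounds the eigenvalues after the final scaling.

(c) The inequalities (4) are strict, so we may decrease $r$ until $g(r^2)>0$. Fix $r_1<r$ that also satisfies (4).

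*Some start of bounded size passes.* The coordinates $(\xi,B)$ of $\theta_1=(\mu,r_1^2\Sigma)$ lie in a fixed compact set, by the bounds on $M$ and $s$. Put $\delta_N=N^{-1/(p(p+3))}$. The coordinates have dimension $p(p+3)/2$, so each start is within $\delta_N$ of $\theta_1$ with probability at least a constant times $N^{-1/2}$. With probability tending to one, some start is this close.

This start satisfies (S1), since the relevant fraction is at least $(1-\varepsilon)F_1(r_1)-o_P(1)$ in every direction. Its ellipsoid $\{\|z\|\le1\}$ contains no outliers. It differs from the ellipsoid of $\theta_1$ within a shell of probability $O(\delta_N)$, so the two functions $m$ differ by $O_P(\delta_N)$ uniformly on the unit ball.

For $\theta_1$, expand the exponential in moment tensors and bound their variances. This gives $E\sup_{\|v\|\le1}|m(v)-Em(v)|\le\sum_k1/(k!\sqrt n)$. Moreover $Em(v)$ depends only on $\|v\|$. Both $\delta_N$ and $n^{-1/2}$ are $o(1/\log N)$, so (S2) holds. Thus the selected start exists and lies in a fixed compact set $\mathcal K$ of nonsingular pairs.

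*Every passing pair in $\mathcal K$ has small error.* Take the clean cases and the $v_l$ from infinite iid sequences. Fix a realization for which the $v_l$ are dense in the ball and the clean empirical distributions converge weakly and uniformly on halfspaces. Consider any outliers and any passing pairs in $\mathcal K$ that converge along a subsequence to $(T,C)$. It suffices to show that $e(T,C)=0$.

Along a further subsequence the clean fraction converges, and the measures that put mass $1/n$ on each $z_i$ with $\|z_i\|\le1$ converge weakly to a measure $\nu$. By (S2), the Laplace transform of $\nu$ is radial on the unit ball. Hence $\nu$ is rotation invariant. Put
$$Q(z)=\|\Sigma^{-1/2}(T+C^{1/2}z-\mu)\|^2,\qquad O=\{z:\|z\|<1,\ Q(z)<r^2\}.$$

If $O$ were empty, some unit vector $v$ would satisfy $v^Tz\ge1$ on $\{Q<r^2\}$. The halfspace $\{v^Tz>1\}$ would have clean probability at least $F_1(r)$. By (4), condition (S1) would eventually fail for a $v_l$ with direction near $v$. So $O$ is a nonempty open set.

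Only clean cases contribute to $\nu$ on $O$, where it therefore has density proportional to $g(Q(z))$. Take a ball whose closure lies in $O$. For every rotation $H$ near $I$, invariance gives $g(Q(Hz))=g(Q(z))$ almost everywhere on this ball. Since $g$ is injective on $(0,r^2)$, the polynomials $Q(Hz)$ and $Q(z)$ are identical. These $H$ generate all rotations, so $Q$ is radial. Thus $T=\mu$ and $C\propto\Sigma$.

*Stage 2 gives the rate.* This stage is affine equivariant, so take $\mu=0$ and $\Sigma=I$. Write $C=\rho^2\exp(B)$, now with $\operatorname{tr}B=0$, and put $\theta=(T,B)$. The selected start has $\theta=o_P(1)$. Fix $\rho_0\in(0,r_1)$ with $F_R(\rho_0)<\beta$. After the initial rescaling, $\rho\in[\rho_0,r_1]$ with probability tending to one, and $\rho$ then stays fixed.

For $\theta$ in a small fixed ball about zero, every outlier has weight zero. A step is then a map $\theta\mapsto\Psi_{n,\rho}(\theta)$, which is a smooth function of the clean averages of $W(D^2)(1,x,xx^T)$. These integrands and their $\theta$ derivatives are bounded and continuous. By the uniform law of large numbers, $\Psi_{n,\rho}$ and its derivative converge to their population versions uniformly in $(\theta,\rho)$.

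Let $Y=R^2/\rho^2$. To first order, $D^2=Y-(2T^Tx+x^TBx)/\rho^2$. Odd moments of $u$ vanish, $E\,uu^T=I/p$, and $E(u^TBu)uu^T=2B/(p(p+2))$. So the population derivative at zero is $(T,B)\mapsto(\gamma_0T,\gamma_1B)$, where
$$\gamma_j=\frac{-E[Y^{j+1}W'(Y)]}{(p/2+j)\,E[Y^jW(Y)]}\ge0 .$$
The number $1-\gamma_j$ has the sign of
$$\int_0^1\big(y^{p/2+j}W(y)\big)'\,g(\rho^2y)\,dy .$$
The first factor integrates to zero and changes sign once, from positive to negative. Since $g$ is strictly decreasing, the integral is positive.

By compactness there are $\gamma<1$ and a fixed ball about zero on which, with probability tending to one, every $\Psi_{n,\rho}$ has Lipschitz constant $\gamma$. Lemma 1 gives $\sup_\rho\|\Psi_{n,\rho}(0)\|=O_P(n^{-1/2})$. The iterates therefore stay in the ball, and $\|\theta_k\|\le\gamma^k\|\theta_0\|+O_P(n^{-1/2})$. For $k=\lceil\log^2n\rceil$ this is $O_P(n^{-1/2})$.

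*Stage 3 keeps the attractor.* Return to the original coordinates. The attractor has bounded size. To check (3), let $v$ be a leading unit eigenvector of $C$. For an EC vector with center $T$ and dispersion proportional to $C$,
$$v^T(x-M)=v^T(T-M)+\sqrt{\lambda_1(C)}\,D\,v^Tu .$$
Given $D$, the event in (3) confines $v^Tu$ to an interval of length $2\delta$. For $\delta\le1$ such an interval has probability at most $\sqrt\delta$ if $p=2$, and at most $\delta\sqrt p$ if $p\ge3$. Both bounds are at most $\sqrt{p\delta}$. By consistency, the clean distribution is within $o_P(1)$ in total variation of such an EC distribution. So the fraction counted in (3) is at most $\varepsilon+\sqrt{p\delta}+o_P(1)$, uniformly in $\delta$, and (3) holds.

Finally suppose that there are no outliers, and scale the attractor so that $\det C=\det\Sigma$. Then $|D_i-R_i|\le O_P(n^{-1/2})(1+R_i)$ uniformly in $i$. The density of $R$ is bounded below near its median, so $D_{(c_n)}$ is $\sqrt n$ consistent for that median. This proves the last claim. $\square$

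The second inequality in (4) can always be met by taking $\beta$ small. The first is sharp, by the two-point construction of Huber (1964).

**Theorem 3.** If $r>0$ and $(1-\varepsilon)F_1(r)<1/2$, then no estimator of $\mu$ is consistent under (A1), even if $\Sigma$ and $g$ are known.

*Proof.* Let $f$ and $f'$ be the clean densities with centers $\mu$ and $\mu'=\mu+2r\Sigma^{1/2}e_1$. Unimodality gives $\int\max(f,f')=2F_1(r)$. Put $\pi=1/(2F_1(r))>1-\varepsilon$ and sample from the density $\pi\max(f,f')$.

This density is $\pi f$ plus a nonnegative function that vanishes within distance $r$ of $\mu$. Conditionally on which cases come from $f$, (A1) holds with center $\mu$ with probability tending to one. By symmetry it also holds with center $\mu'$. A consistent estimator would converge to both centers. $\square$

**Example 1.** The critical radius $F_1^{-1}(1/(2(1-\varepsilon)))$ is the maximum bias of the median. For MVN data it is about $0.97$ when $\varepsilon=0.4$ and $2.06$ when $\varepsilon=0.49$, in every dimension. For any unimodal $g$, if $F_R(r)=\alpha$ then $F_1(r)\ge(1+\alpha)/2$. So (4) holds whenever $\varepsilon<\beta=\alpha/(1+\alpha)$. With the customary $\alpha=0.975$, one estimator is $\sqrt n$ consistent with 49% outliers for every unimodal EC distribution.

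## 3. CONSTRAINED CONCENTRATION FOR LARGE $p$

SSC has polynomial cost, but the $N$ and $n$ needed in the proof of Theorem 2 grow very quickly with $p$. Minimizing a determinant does not help.

**Example 2.** Take $N_p(0,I)$ data with $\varepsilon n$ outliers at one point of norm $\rho$. The half set made of the outliers and randomly chosen clean cases has limiting determinant $(1-2\varepsilon)^p(1+2\varepsilon\rho^2)$. The best clean half set has limiting determinant $e^{-O(\sqrt p)}$. So the exact MCD subset can contain outliers whose distance is exponential in $p$.

The remedy used here is to bound the fourth moments of the retained cases. For a quadratic $q(z)=a_0+a^Tz+z^TQz$ with $Q$ symmetric, put
$$\|q\|^2=a_0^2+\|a\|^2+\|Q\|_F^2+(\operatorname{tr}Q)^2 .$$
The *constrained concentration step* with parameters $h$, $b$ and $L$ solves
$$\min\ \sum_i\Big(w_iD_i^2+\frac b2w_i^2\Big)\quad\text{subject to}\quad 0\le w_i\le1,\ \ \sum_iw_i=h,\ \ \sum_iw_iq(z_i)^2\le Ln\|q\|^2\text{ for all }q. \tag{5}$$
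It returns the mean $T'$ and covariance matrix $C'$ with weights $w_i/h$.

The last constraint is a linear matrix inequality of order $(p+1)(p+2)/2$, so (5) is a convex program of polynomial size. Any feasible $w$ within 1 of the minimum will do. The step is affine equivariant. Constraints of this type are used by Diakonikolas et al. (2016) and Cheng, Diakonikolas, Ge and Woodruff (2019). The new point is that, together with the concentration objective, they give a contraction with no remaining term for the outliers.

We condition on the clean radii, so no density, unimodality or moments are needed. Fix $\Delta\ge2$. The letter $K$ denotes constants that depend only on $\Delta$.

**Assumption (A2):** The clean cases are $\mu+R_i\Sigma^{1/2}u_i$, with fixed $R_i$ and with the $u_i$ iid uniform on the sphere. The coverage satisfies $h\ge n/\Delta$, and $\Sigma$ is scaled so that the $h$th smallest clean $R_i^2$ equals $p$. At most $h/2$ clean cases have $R_i^2<p/\Delta$.

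Call $(T,C)$ *$\Delta$-close* to $(\mu,\Sigma)$ if $e(T,C)\le\Delta$ and the eigenvalues of $\tilde C$ lie in $[1/(4\Delta),4\Delta]$. Up to a change of the constant, this relation is symmetric and transitive.

**Lemma 4.** Assume (A2) with $\mu=0$ and $\Sigma=I$. Let $t\ge1$ and $n\ge p^2(t+\log p)$. With probability at least $1-5e^{-t}$, the clean cases with $R_i^2\le\Delta p$ satisfy the bounds of Lemma 1 with $A^2=\Delta p$, and also
$$\sum q(x_i)^2\le Kn\|q\|^2\quad\text{for all quadratics }q. \tag{6}$$

*Proof.* We have $E(a^Tu)^2=\|a\|^2/p$ and $E(u^TQu)^2=((\operatorname{tr}Q)^2+2\|Q\|_F^2)/(p(p+2))$. So for some $K$, these cases satisfy $Eq(x_i)^2\le K\|q\|^2$ and $q(x_i)^2\le Kp^2\|q\|^2$.

Consider independent positive semidefinite matrices of order $d$ and norm at most $J$, whose sum has expectation of norm at most $\omega$. By the matrix Chernoff bound (Tropp 2012, Theorem 1.1), the sum has norm above $e^2\omega$ with probability at most $d\exp(-e^2\omega/J)$. Take $d\le p^3$, $J=Kp^2$ and $\omega=Kn$. This probability is then at most $e^{-t}$, and Lemma 1 gives the rest. $\square$

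The event in Lemma 4 does not involve the outliers and is unchanged by orthogonal transformations. The arguments below are deterministic on this event, so the starts and the outliers may depend on the clean data.

**Lemma 5.** There are $L$ and $K_0$, depending only on $\Delta$, with the following property. Assume (A2), $K_0\le b\le p/(8\Delta)$ and $n\ge K_0p^2(t+\log p)$. Suppose that every outlier has $R_i^2\ge p+8\Delta b$. On the event of Lemma 4, step (5) maps every $\Delta$-close pair with error $e$ to a $\Delta$-close pair with
$$e(T',C')\le\frac e2+Kp\sqrt{t/n},\qquad\|\tilde T'\|\le\frac{Ke}b+K\sqrt{pt/n}. \tag{7}$$

*Proof.* Take $\mu=0$ and $\Sigma=I$. Put $\lambda=\operatorname{tr}(C^{-1})/p\in[1/(4\Delta),4\Delta]$. Since $\lambda I$ is the multiple of $I$ nearest to $C^{-1}$, we have $\|C^{-1}-\lambda I\|_F\le Ke$. Hence
$$D_i^2=\lambda R_i^2+q_0(x_i)+T^TC^{-1}T,\qquad q_0(x)=x^T(C^{-1}-\lambda I)x-2T^TC^{-1}x,$$
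with $\|q_0\|\le Ke$.

The substitution $z=C^{-1/2}(x-T)$ multiplies the norm of any quadratic by at most $K$. For the trace term this follows from $\operatorname{tr}(C^{-1}Q)=\lambda\operatorname{tr}Q+\operatorname{tr}((C^{-1}-\lambda I)Q)$. For the other terms it follows from the bounds on $\|T\|$ and on the eigenvalues of $C$. The same reasoning applies to the inverse substitution.

Define comparison weights
$$w_i^*=\min\{1,\max\{0,(\tau-\lambda R_i^2)/b\}\},$$
with $\tau$ chosen so that $\sum w_i^*=h$. Since $h$ cases have $R_i^2\le p$, we may take $\tau\le\lambda p+b$. Let $G=\{i:R_i^2<p+8\Delta b\}$. The cases in $G$ are clean and have $R_i^2\le2p$. For $i\notin G$ we have $\lambda R_i^2-\tau\ge b$ and $w_i^*=0$. By (6), $w^*$ is feasible for (5) if $L$ is large enough. Fix such an $L$.

Let $w$ be the computed weights and put $d_i=w_i-w_i^*$. Comparing objective values and using $\sum d_i=0$ gives
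$$\sum_id_i(\lambda R_i^2+bw_i^*-\tau)+\frac b2\sum_id_i^2\le1-\sum_id_iq_0(x_i). \tag{8}$$
The factor $\lambda R_i^2+bw_i^*-\tau$ is nonpositive if $w_i^*=1$, nonnegative if $w_i^*=0$, and zero otherwise. So each term of the first sum is nonnegative. For $i\notin G$ the term is at least $bw_i$. Put
$$V=\sum_{i\in G}d_i^2+\sum_{i\notin G}w_i,\qquad Z=\sup_{\|q\|=1}\Big|\sum_id_iq(x_i)\Big| .$$
Then (8) gives $bV/2\le1+KeZ$. On the other hand, the Cauchy–Schwarz inequality, (6) and the constraint in (5) give
$$Z^2\le V\sup_{\|q\|=1}\Big(\sum_{i\in G}q(x_i)^2+\sum_{i\notin G}w_iq(x_i)^2\Big)\le KnV .$$
The two inequalities together yield
$$Z\le Kne/b+K\sqrt n. \tag{9}$$

Apply (9) to linear $q$ and Lemma 1 to $w^*$. This gives the second bound in (7). Next let $S=\sum w_ix_ix_i^T/h$. Taking $q(x)=x^TQx$ with $\operatorname{tr}Q=0$ gives in the same way
$$\|S-(\operatorname{tr}S/p)I\|_F\le Ke/b+Kp\sqrt{t/n}.$$
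Taking $q(x)=\|x\|^2/p$ shows that $\operatorname{tr}S/p$ is within $2Z/h$ of $\sum w_i^*R_i^2/(hp)$. By (A2), the latter lies in $[1/(2\Delta),2]$. Since $C'=S-T'T'^T$ and $e\le\Delta$, a large enough $K_0$ gives both $\Delta$-closeness and the first bound in (7). $\square$

A start is obtained from the spectral filter of Diakonikolas et al. (2016). Filters that tolerate any outlier fraction below one half are known; see Zhu, Jiao and Steinhardt (2022). The version needed here is as follows.

Given vectors $y_1,\dots,y_n$, begin with unit weights. In each round, find the largest eigenvalue $\ell$ and a leading unit eigenvector $v$ of the weighted covariance matrix. Stop if $\ell=0$. Otherwise put $a_i=(v^Ty_i-\mathrm{MED}_j\,v^Ty_j)^2$, using the unweighted median, and multiply $w_i$ by $1-a_i/\max_{w_j>0}a_j$. Continue while the total weight is at least $n/2$. The *filtered mean* is the weighted mean at the beginning of the round with the least $\ell$. Each round sets a new weight to zero, so there are at most $n$ rounds.

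**Lemma 6.** Suppose that $|G|\ge(1/2+1/\Delta)n$ and $\sum_{i\in G}(v^T(y_i-y_0))^2\le n\sigma^2$ for all unit vectors $v$. Then the filtered mean is within $K\sigma$ of $y_0$.

*Proof.* At least $n/\Delta$ members of $G$ lie weakly on each side of a median. So each median is within $\sigma\sqrt\Delta$ of $v^Ty_0$, and $\sum_Gw_ia_i\le Kn\sigma^2$. Also $\sum w_ia_i\ge\ell n/2$.

As long as $\ell>4\Delta K\sigma^2$, at most a fraction $1/(2\Delta)$ of the removed weight comes from $G$. Then $G$ keeps weight above $n/2$ and the filter continues. Thus some round has $\ell\le4\Delta K\sigma^2$.

In the selected round, $G$ has weight at least $n/\Delta$. By the Cauchy–Schwarz inequality, the weighted mean of $G$ is within $\sqrt{\Delta\ell}$ of the output and within $\sigma\sqrt\Delta$ of $y_0$. $\square$

The *kurtosis constrained concentration* (KCC) estimator is computed as follows.

1. Let $T_0$ be the filtered mean of the $x_i$.
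2. Form the spatial sign matrices $S_i=p(x_i-T_0)(x_i-T_0)^T/\|x_i-T_0\|^2$, with $S_i=0$ if $x_i=T_0$. (Novikov (2025) also filters spatial signs.) Take their filtered mean, truncate its eigenvalues to $[1/\Delta,\Delta]$, and multiply by $\mathrm{MED}\|x_i-T_0\|^2/p$. Call the result $C_0$.
3. Take $\lceil\log_2n\rceil$ steps (5) from $(T_0,C_0)$. Return the attractor if it is defined and $K_2$-close to the start. Otherwise return the start.

**Assumption (A3):** At least $(1/2+1/\Delta)n$ clean cases have $p/\Delta\le R_i^2\le\Delta p$, and $\lambda_1(\Sigma)\le\Delta\lambda_p(\Sigma)$.

**Theorem 7.** There are $L$, $K_1$ and $K_2$, depending only on $\Delta$, with the following property. Assume (A2), (A3), $t\ge1$, $K_1\le b\le p/K_1$ and $n\ge K_1p^2(t+\log p)$. With probability at least $1-5e^{-t}$, the KCC estimator satisfies both of the following.

(a) For arbitrary outliers, it is $K$-close to $(\mu,\Sigma)$.

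(b) If every outlier has $R_i^2\ge p+K_1b$, then
$$e(T,C)\le Kp\sqrt{t/n},\qquad\|\tilde T\|\le K(\sqrt p+p/b)\sqrt{t/n}.$$

*Proof.* KCC is translation and scale equivariant, so take $\mu=0$ and $\operatorname{tr}\Sigma=p$. The eigenvalues of $\Sigma$ then lie in $[1/\Delta,\Delta]$. Let $G$ be the set of cases in (A3), and work on the event of Lemma 4 for the standardized cases $\Sigma^{-1/2}x_i$.

Lemma 6 and (6) for linear $q$ give $\|T_0\|\le K$. Since $p\ge K_1^2$ is large, $\|x_i-T_0\|^2/p\in[1/K,K]$ on $G$. The median of these numbers over all cases lies in the same interval.

For symmetric $B$ with $\|B\|_F=1$, put $B'=B-\operatorname{tr}(B\Sigma)I/p$. Then $\|B'\|_F\le1+\Delta$, $\operatorname{tr}(B'\Sigma)=0$, and for $i\in G$,
$$\operatorname{tr}\big(B(S_i-\Sigma)\big)=\frac{p}{\|x_i-T_0\|^2}\,(x_i-T_0)^TB'(x_i-T_0).$$
The first factor is bounded. The second is a quadratic in $\Sigma^{-1/2}x_i$ of norm at most $K$, because its trace term vanishes. By (6) and Lemma 6, the filtered mean of the $S_i$ is within $K$ of $\Sigma$ in Frobenius norm. Truncating eigenvalues is a projection onto a convex set containing $\Sigma$, so it preserves this bound.

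Thus $(T_0,C_0)$ is $\Delta'$-close to $(\mu,\Sigma)$ for some $\Delta'\ge\Delta$ depending only on $\Delta$. The final check then gives (a).

Lemma 5 uses the event of Lemma 4 only for cases with $R_i^2\le2p$. So for large $K_1$ it applies with $\Delta'$ in place of $\Delta$. Iterating (7) gives the bounds in (b) for the attractor. The attractor and the start are both $\Delta'$-close to $(\mu,\Sigma)$, so the attractor is returned if $K_2$ is large enough. $\square$

With $b=K_1$, the outliers need only clear the ellipsoid covering $h$ clean cases by a factor $1+O(1/p)$. A margin of this order is needed in general. The uniform distribution on the union of two slightly shifted balls is a contamination of the uniform distribution on either ball, with all outliers outside that ball. The ball is only $1+\Theta(1/p)$ times as wide as a concentric ball holding a fixed fraction of its mass.

For MVN data the condition number restriction can be removed.

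**Corollary 8.** Fix $\alpha\in(0,1)$ and $\varepsilon<1/2$. There are a constant $K=K(\alpha,\varepsilon)$ and a randomized algorithm with the following property. Let $p\ge K$ and $n\ge p^K$. Suppose that at least $(1-\varepsilon)n$ cases are iid $N_p(\mu,\Sigma)$ and that the others have $R_i^2\ge\chi^2_{p,\alpha}$, the $\alpha$ quantile. Then with probability at least $0.98$,
$$\|\tilde T\|\le K\sqrt{p/n},\qquad e(T,C)\le Kp/\sqrt n .$$
The running time is polynomial in $n$ and in the bit complexity of the data and of $\Sigma$.

*Proof.* Apply Ivkov and Kothari (2022, Theorem 1.4) with inlier fraction $1/2$. When $n$ exceeds a fixed power of $p$, their algorithm runs in the stated time and returns a list of bounded length. With probability at least $0.99$, the list contains a matrix $C_*$ such that the eigenvalues of $\Sigma^{-1}C_*$ lie between absolute positive constants. Discard singular matrices from the list.

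By the Vapnik–Chervonenkis inequality for slabs, with probability at least $0.999$ the median absolute deviation $\mathrm{MAD}(v)$ of the $v^Tx_i$ is within a constant factor of $\sqrt{v^T\Sigma v}$ for all $v$. Collect the extreme generalized eigenvectors of all pairs of listed matrices. Select the matrix $\hat C$ that minimizes the maximum of $|\log(v^T\hat Cv/\mathrm{MAD}(v)^2)|$ over these vectors.

This maximum is bounded for $C_*$, and hence for $\hat C$. So the two quadratic forms agree within a constant factor on their extreme generalized eigenvectors, and therefore on all vectors. The cases $\hat C^{-1/2}x_i$ thus have a dispersion matrix of bounded condition number. The transformation changes the standardized cases only by an orthogonal matrix, so it preserves the event of Lemma 4.

Take $h=\lceil\alpha n/4\rceil$. With probability at least $0.999$, the radii satisfy (A2) and (A3) for a constant $\Delta(\alpha,\varepsilon)$, and the $h$th smallest clean $R_i^2$ lies in $[p/2,\chi^2_{p,3\alpha/4}]$. By the central limit theorem, $\chi^2_{p,\alpha}/\chi^2_{p,3\alpha/4}\ge1+c/\sqrt p$ for some $c(\alpha)>0$ and all large $p$. In the scaling of (A2), the outliers therefore have $R_i^2\ge p+c\sqrt p$. Apply Theorem 7 with $b=c\sqrt p/K_1$ and $t=7$, and transform back. $\square$

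These are the rates of the sample mean and covariance matrix on uncontaminated MVN data.

## 4. CONCLUSIONS

High breakdown and $\sqrt n$ consistency can hold on the same contaminated data. For unimodal EC distributions with $p$ fixed, Theorem 2 retains the conclusions of Olive and Hawkins (2008, Theorem 4) without moments. It extends the rate to outliers beyond a critical radius, and Theorem 3 shows that this radius is sharp. For large $p$, under the conditions of Theorem 7 or Corollary 8, outliers just outside a central ellipsoid leave no bias term, and the computation takes polynomial time.

The results have limits. The outliers are added to the sample, so selective deletion of clean cases is not covered. Under contamination only the shape of $\Sigma$ is estimated. Like FCH, the SSC and KCC estimators are not affine equivariant. The tuning constants of KCC depend on $\Delta$ and have not been optimized, and no simulations are reported.
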